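\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bel}{\textsc{Beluga}}
\newcommand{\cbox}[1]{\lceil #1\rceil}
\newcommand{\PiB}{\Pi^{\Box}}
\newcommand{\seq}{\Longrightarrow}
\newcommand{\lf}{\vdash_{\mathrm{LF}}}
\newcommand{\ty}[1]{\mathsf{#1}}
\newcommand{\Guard}{\mathit{Guard}}
\newcommand{\Jump}{\mathit{Jump}}
\newcommand{\Tile}{\mathit{Tile}}
\newcommand{\Exit}{\mathit{Exit}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{The Cost of One Context Variable\\ in Beluga's Focused Proof Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the cost of proof search in Schwartzentruber and Pientka's focusing calculus for \bel{} on goals written with a single context variable, which may be quantified any number of times. The results concern the calculus itself, which has no induction or case analysis. When LF types are simple, provability is co-2NEXPTIME-complete, and it is co-NEXPTIME-complete when context schemas have bounded size. A doubly exponential depth bound makes the search complete for these goals, and we construct provable goals that need doubly exponential depth and triply exponential proof size. With one first-order dependent type family, provability within depth $d$ is undecidable for every $d\geq 2$, even if every meta-variable carries the identity substitution.
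\end{abstract}

\section{Introduction}

Users of an automatic tactic need to know what its failure means. For a tactic that searches up to a given depth, this raises two questions. How large must the bound be before failure shows that there is no proof? And can the search below the bound be carried out exhaustively? For intuitionistic propositional logic, polynomial depth suffices and provability is PSPACE-complete~\cite{statman}. For logic programs in the pattern fragment, every unification problem that arises is decidable, so bounded search can be exhaustive~\cite{miller}.

We study both questions for the proof assistant \bel{}~\cite{beluga}. It reasons about objects of the logical framework LF~\cite{lf} together with their contexts~\cite{cmtt}, and its statements may quantify over contexts~\cite{popl08}. Schwartzentruber and Pientka~\cite{sp} give a focusing calculus for the core of this logic and prove it sound and complete for a cut-free sequent calculus. They implement part of it as a tactic whose default depth bound is 3, and they propose to extend the implementation until it matches the calculus. They do not give bounds on depth or complexity.

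In this paper we show how far that proposal can be carried out for goals written with one context variable. If LF types are simple, bounded search becomes a decision procedure at a depth that is doubly exponential in the size of the schemas and singly exponential in the rest of the goal. Both dependencies are necessary. The cost is also intrinsic to the problem, since provability is co-2NEXPTIME-complete. If we add one type family indexed by first-order terms, then no algorithm decides provability at depth 2 or at any larger fixed depth. Throughout, provability means provability in the focusing calculus. The induction and inversion steps that the tactic performs before searching are not part of it.

Section~\ref{sec:logic} presents the fragment and states the results. We prove the upper bounds in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}.

\section{Context variables in \bel}\label{sec:logic}

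We first explain informally why one context variable is expensive. We then fix the calculus and state our theorems.

\subsection{Contexts as memory}

The box $\cbox{\Psi\vdash p}$ says that there is an LF object of type $p$ in the context $\Psi$. A schema lists the types that a context may declare. For example, with the schema $\ty{ctx}=\ty{tm}$, a function that builds abstractions has the type
\[
\PiB\psi{:}\ty{ctx}.\ \cbox{\psi,x{:}\ty{tm}\vdash\ty{tm}}\to\cbox{\psi\vdash\ty{tm}}.
\]
Each time the search meets a quantified subgoal it introduces a fresh context variable. A sequent can therefore contain many variables even if the original goal uses one name.

Now suppose the schema has types $\ty0_i$ and $\ty1_i$ for each $i<k$. A variable $\phi$ has $2^k$ extensions that choose one type from each pair, and none of them is a weakening of another. Boxes over these extensions can store a word of length $2^k$. Thus the search can tell doubly exponentially many variables apart.

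There are two obstacles to using this memory. No type mentions two variables, so two words cannot be compared directly. Moreover, an instance of $\psi$ may keep every declaration that the schema allows, so it is not obvious how to force the search from one extension to the next. Our lower bound overcomes both obstacles, and our upper bound exploits the first.

\subsection{Theoretical foundation}

\subsubsection{Grammar}

Except in Theorem~\ref{thm:dep}, we work with the following simply-typed part of the grammar in~\cite{sp}, where $p$ ranges over base types.
\[
\begin{array}{lrcl@{\qquad}lrcl}
\text{LF types} & A &::=& p\mid A\to A' &
\text{Schemas} & G &::=& A\mid G+A\\
\text{Contexts} & \Psi,\Phi &::=& \cdot\mid\psi\mid\Psi,x{:}A &
\text{Boxes} & B &::=& \cbox{\Psi\vdash p}\\
\text{Types} & \tau &::=& B\mid\tau\to\tau'\mid\PiB\psi{:}G.\,\tau
\end{array}
\]
We omit quantifiers over meta-variables, which would bind nothing here. We also omit LF constants, because a constant of type $A_1\to\dots\to A_r\to p$ has the same effect as an assumption $\cbox{x_1{:}A_1,\dots,x_r{:}A_r\vdash p}$.

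A type is \emph{closed} if it has no free context variable, and \emph{open} otherwise. A \emph{one-variable goal} is a closed type of this grammar written with the single name $\psi$. In particular, every subformula that begins with a quantifier is closed. The size of a goal includes its schemas.

A quantifier over $G$ is instantiated by a list of declarations with types from $G$, optionally preceded by a context variable of schema $G$. The names, order and multiplicity of declarations do not affect the rules below. We therefore regard a context as a set of LF types together with at most one context variable. In an inclusion $\Phi\subseteq\Psi$, the variable counts as an element.

\subsubsection{Focusing calculus}

In a sequent $\Delta;\Gamma\seq\tau$, the set $\Delta$ declares context variables with their schemas and $\Gamma$ is a set of types. We keep unboxed assumptions in $\Gamma$ as boxes, which makes the uniform left phase of~\cite{sp} invisible. We say that $\tau$ \emph{yields} $\tau_1\to\dots\to\tau_r\to B'$ if the latter results from instantiating the quantifiers along the right spine of $\tau$ by contexts over $\Delta$. We call $B'$ the \emph{head}. Figure~\ref{fig:calc} gives the calculus, with each focusing phase written as one inference. The last premise of focus comes from the blur rule of~\cite{sp}.

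\begin{figure}[ht]
\[
\frac{\Delta;\Gamma,\tau\seq\tau'}{\Delta;\Gamma\seq\tau\to\tau'}\;{\to}R
\qquad
\frac{\Delta,\phi{:}G;\Gamma\seq[\phi/\psi]\tau\quad\phi\text{ fresh}}{\Delta;\Gamma\seq\PiB\psi{:}G.\,\tau}\;\PiB R
\qquad
\frac{\Gamma\lf B}{\Delta;\Gamma\seq B}\;\text{level}
\]
\[
\frac{\begin{array}{c}
\tau\in\Gamma\text{ is not a box and yields }\tau_1\to\dots\to\tau_r\to B'\\
\Delta;\Gamma\seq\tau_1\quad\cdots\quad\Delta;\Gamma\seq\tau_r\qquad\Delta;\Gamma,B'\seq B
\end{array}}{\Delta;\Gamma\seq B}\;\text{focus}
\]
\caption{The focusing calculus on simple LF types.}\label{fig:calc}
\end{figure}

The judgment $\Gamma\lf\cbox{\Psi\vdash p}$ is derived by \emph{transitions}. A transition chooses either a type $A_1\to\dots\to A_r\to p$ in $\Psi$, or a box $\cbox{\Phi\vdash p}\in\Gamma$ where $\Phi$ consists of $A_1,\dots,A_r$ and possibly the context variable of $\Psi$. For each $A_i=A_{i1}\to\dots\to A_{ih}\to p_i$, it has the premise $\Gamma\lf\cbox{\Psi,A_{i1},\dots,A_{ih}\vdash p_i}$. Thus an LF derivation of $B$ uses only boxes that are closed or have the same context variable as $B$.

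We use one result from~\cite{sp}. The focusing calculus proves the same sequents as a sequent calculus that has identity at all types and admits cut~\cite[Section~2.2.2, Theorems~1 and~2]{sp}. Hence $\Delta;\Gamma,\tau\seq\tau$ is provable, and if $\Delta;\Gamma\seq\tau$ and $\Delta;\Gamma,\tau\seq\tau'$ are provable then so is $\Delta;\Gamma\seq\tau'$.

The \emph{depth} of a derivation is the largest number of focus and transition inferences on a branch. These are the steps at which the search chooses an assumption.

\subsection{Main results}

\begin{theorem}[Upper bounds]\label{thm:upper}
Let $\tau_0$ be a simply-typed one-variable goal of size $n$ whose schemas have at most $g$ elements each.
\begin{enumerate}
\item[a)] If $\tau_0$ is provable, then it has a derivation of depth $2^{O(n2^g)}$.
\item[b)] If $\tau_0$ is unprovable, then this can be verified in nondeterministic time $2^{(n2^g)^{O(1)}}$.
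\end{enumerate}
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:lower}
The following hold for simply-typed one-variable goals, even if they have a single schema, only atomic LF types, and no quantifier in the scope of another.
\begin{enumerate}
\item[a)] Provability is co-2NEXPTIME-hard. If the schema has one element, it is co-NEXPTIME-hard.
\item[b)] For all $k\geq0$ and $\ell\geq1$ there is a provable goal of size $O((k+1)(k+\ell))$, with a schema of $2k+1$ elements, such that every derivation of it has depth at least $M=2^{\ell2^k}$ and contains at least $2^{M-1}$ focus inferences.
\end{enumerate}
\end{theorem}

Together these theorems show that provability is co-2NEXPTIME-complete, and co-NEXPTIME-complete for each fixed $g\geq1$. The third theorem refers to the dependently-typed calculus of~\cite{sp}. There, LF variables on which types depend are \emph{parameters}. Their instances are only type-checked, so they add no depth.

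\begin{theorem}[Bounded search with dependent types]\label{thm:dep}
Consider the signature
\[
\ty{tm}:\ty{type},\qquad \ty{pair}:\ty{tm}\to\ty{tm}\to\ty{tm},\qquad \ty{p}:\ty{tm}\to\ty{type},\qquad \ty{goal}:\ty{type},
\]
with variables of type $\ty{tm}$ treated as parameters. For every $d\geq2$, it is undecidable whether a closed type has a focused derivation of depth at most $d$. This holds for types with one context quantifier in which every meta-variable carries the identity substitution.
\end{theorem}

\section{Upper bounds}\label{sec:upper}

We fix $\tau_0$ as in Theorem~\ref{thm:upper} and put $N=n2^{g+1}$. We first summarize each sequent by a finite amount of information, which bounds the depth. We then construct small certificates of unprovability.

\subsection{Bounding the depth}

A \emph{form} is a closed subformula of $\tau_0$, or an open subformula in which the free $\psi$ has been replaced by $S$ or by $\psi,S$. Here $S$ is a subset of the schema of the quantifier that binds $\psi$. There are at most $N$ forms. For an open form $F$, we write $F(\phi)$ for $[\phi/\psi]F$.

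A type is \emph{relevant} if it is a closed form or some $F(\phi)$. A relevant type mentions at most one context variable. Every type in a derivation of $\tau_0$ is relevant, and in this section all sequents consist of relevant types and use only the schemas of $\tau_0$.

In a sequent $\Delta;\Gamma\seq\tau$, the \emph{profile} of $\phi{:}G\in\Delta$ is the pair $(G,\{F\text{ open}\mid F(\phi)\in\Gamma\})$. There are at most $n2^N$ possible profiles. We associate two objects with the sequent.
\begin{itemize}
\item Its \emph{stock} consists of the closed members of $\Gamma$ and of all pairs $(G,\pi)$ such that some variable has a profile $(G,\pi')$ with $\pi\subseteq\pi'$.
\item Its \emph{target} is $\tau$ if $\tau$ is closed. If $\tau=F(\phi)$, the target is $F$ together with the profile of $\phi$, and we call it open.
\end{itemize}
A sequent $J'$ \emph{dominates} $J$ if they have the same target and the stock of $J'$ includes that of $J$.

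\begin{lemma}[Transfer]\label{lem:transfer}
If $J'$ dominates $J$, then every derivation of $J$ can be turned into a derivation of $J'$ with the same tree of rules.
\end{lemma}

\begin{proof}
Map each variable of $J$ to a variable of $J'$ that has the same schema and at least the same forms in its profile. If the target is open, map the variable of the goal of $J$ to that of the goal of $J'$. This map sends the assumptions of $J$ into those of $J'$, and the goal to the goal. Apply it throughout the derivation, keeping fresh variables apart, and add the remaining variables and assumptions of $J'$. Every rule is preserved by these operations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}a)]
Take a derivation with the fewest focus inferences. Stocks only grow from conclusion to premise, so a branch contains at most $N+n2^N+1$ different stocks. There are at most $N+Nn2^N$ targets. No two conclusions of focus on a branch have the same stock and target. Otherwise Lemma~\ref{lem:transfer} would let us use the derivation of the upper one for the lower one. Hence each branch has $2^{O(N)}$ focus inferences.

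Along a branch of an LF derivation, the context grows within a set of at most $n$ types, and there are at most $n$ base types. A smallest LF derivation does not repeat a box on a branch, so its depth is at most $n(n+1)$.
\end{proof}

Since contexts are sets, each inference offers finitely many choices. Search up to this depth is therefore a decision procedure.

\subsection{Small refutations}

The focus rule can pass from a goal about one variable to a goal about any other. For part b) we need a system in which every such change goes through a closed goal. We use natural deduction on relevant types. It has ${\to}R$, $\PiB R$, and the following rules, which leave $\Delta$ and $\Gamma$ unchanged:
\begin{itemize}
\item infer any member of $\Gamma$;
\item from $\tau\to\tau'$ and $\tau$ infer $\tau'$;
\item from $\PiB\psi{:}G.\,\tau$ infer any of its instances over $\Delta$;
\item from $B_1,\dots,B_r$ infer $B$, if $\{B_1,\dots,B_r\}\lf B$ and each $B_i$ is closed or has the same context variable as $B$.
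\end{itemize}
Lemma~\ref{lem:transfer} holds for this system, with the same proof.

\begin{lemma}[Natural deduction]\label{lem:nd}\leavevmode
\begin{enumerate}
\item[a)] Natural deduction and the focusing calculus prove the same sequents of relevant types.
\item[b)] If the conclusion of an inference of natural deduction has a goal $F(\phi)$, then each premise has either a closed goal or a goal $F'(\phi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a), the four new rules are admissible in the focusing calculus by identity, cut, and the equivalence with the sequent calculus. Conversely, level is simulated by the first and last rules. For focus, the first three rules derive the head $B'$ from $\tau_1,\dots,\tau_r$, using relevant types only. In the translated derivation of the last premise, we replace each use of the assumption $B'$ by a weakened copy of this derivation.

For b), the quantified premise of an instantiation is closed. An implication that is introduced or eliminated is relevant and mentions $\phi$, so it mentions no other variable. The last rule has the required property as a side condition, and $\PiB R$ has a closed conclusion.
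\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}b)]
We work in natural deduction. A \emph{refutation} is a set $\mathcal R$ of sequents with two properties. Some member dominates $\cdot;\cdot\seq\tau_0$. Every inference whose conclusion is in $\mathcal R$ has a premise that is dominated by a member.

No member of a refutation is provable. Otherwise, take a derivation of least height among the derivations of members. One premise of its last inference is dominated by a member, which by transfer has a lower derivation. Hence, by transfer again, $\tau_0$ is unprovable if it has a refutation.

Suppose now that $\tau_0$ is unprovable. For each pair of a stock and a target that some sequent has, fix a \emph{representative} with one variable for each profile in the stock. It has the same stock and target, and at most $n2^N$ variables. Call an unprovable representative \emph{maximal} if no unprovable sequent has the same target and a strictly larger stock. Every unprovable sequent is dominated by a maximal representative.

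We form a graph on the maximal representatives. For each $J$, and each unprovable sequent that is a premise of an inference concluding $J$, draw one edge from $J$ to a maximal representative dominating that premise. Choose a vertex $J_0$ that dominates $\cdot;\cdot\seq\tau_0$, and let $\mathcal R$ be the set of vertices reachable from it. Every inference with an unprovable conclusion has an unprovable premise, so $\mathcal R$ is a refutation.

It remains to count. Apart from the single premise of a right rule, every premise for $J$ differs from $J$ only in its goal. The out-degree is therefore at most $N(n2^N+1)+1$.

Consider a shortest path from $J_0$ to some vertex. Stocks grow along the path. If a target occurred twice, maximality would make the two stocks equal, and the two vertices would coincide. Thus no target repeats, and the path has at most $N$ closed targets. By Lemma~\ref{lem:nd}b), the profile in the target only grows along a run of consecutive open targets. Such a run contains at most $N+1$ profiles, and hence at most $N(N+1)$ targets. So the path has length $O(N^3)$, and $|\mathcal R|\leq 2^{O(N^4)}$.

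A machine can guess $\mathcal R$ and check it in time $2^{N^{O(1)}}$. Each member is the conclusion of $2^{O(N)}$ inferences, their LF side conditions are decided by search to depth $n(n+1)$, and domination is a comparison of stocks and targets.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We construct a goal whose proofs are strategies for showing that a large torus cannot be tiled. A proof writes the coordinates of a point into a fresh context variable and then treats each possible tile at that point. It finishes by exhibiting a conflict. To compare two points, it writes both into a \emph{register} made of closed boxes, and checks each variable against the register separately.

\subsection{Tilings}

Fix $k\geq0$ and $\ell\geq1$, and put $L=\ell2^k$ and $M=2^L$. A \emph{domino system} consists of a finite nonempty set $K$ of tiles, a subset $K_0$, and relations $H,V\subseteq K^2$. A partial map $f$ from the torus $\mathbb Z_M^2$ to $K$ has a \emph{conflict} if one of the following holds for some points $u_1,u_2$ of its domain, possibly equal:
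\begin{itemize}
\item exactly one of $u_1=(0,0)$ and $f(u_1)\in K_0$ is true;
\item $u_2=u_1+(1,0)$ and $(f(u_1),f(u_2))\notin H$;
\item $u_2=u_1+(0,1)$ and $(f(u_1),f(u_2))\notin V$.
\end{itemize}
A \emph{tiling} is a total map without conflicts.

With $k$ and $\ell$ in unary, the existence of a tiling is NEXPTIME-hard for $k=0$ and 2NEXPTIME-hard for $\ell=1$. This follows from the standard simulation~\cite[Theorem~6.1.2]{bgg}. For each nondeterministic machine, it provides $K,H,V$ and a polynomial-time map from inputs to words $t_0\cdots t_h$ over $K$. If $M$ exceeds a fixed polynomial in the running time, the machine accepts exactly when some total map respects $H$ and $V$ and places $t_i$ at $(i,0)$ for $i\leq h$. To express this initial condition, add a marked copy $t_i'$ of each $t_i$, delete all right neighbours of $t'_i$ other than $t'_{i+1}$ for $i<h$, and take $K_0=\{t'_0\}$.

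We identify a point with a word of length $L$ over $\Lambda=\{0,1\}^2$, listing the least significant bits first. Two points give a word over $\Lambda^2$. A fixed deterministic automaton, with states $Q$ and initial state $q_0$, reads this word and determines which of the three equations $u_1=(0,0)$, $u_2=u_1+(1,0)$ and $u_2=u_1+(0,1)$ hold. Hence there is a set $\mathit{Bad}\subseteq Q\times K\times K$ such that $u_1,u_2$ witness a conflict exactly when $(q,f(u_1),f(u_2))\in\mathit{Bad}$ for the state $q$ reached. We add a state $*\notin Q$, whose only moves are $*\xrightarrow{a}*$ for $a\in\Lambda$.

\subsection{Encoding}

The schema $G$ consists of the base types $\ty0_i,\ty1_i$ for $i<k$ and one further base type, which is used nowhere else and keeps $G$ nonempty. A bit string $\alpha$ of length at most $k$ also denotes the context that contains $\ty0_i$ or $\ty1_i$ according to its $i$-th bit.

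Let $m=k+\ell$. A \emph{cursor} is a pair $(\alpha,i)$ with $0\leq i\leq m$ and $|\alpha|=\min(i,k)$. We order the cursors by a depth-first traversal from $(\varepsilon,0)$ to $(1^k,m)$, with the following successors:
\[
(\alpha,i)\mapsto(\alpha0,i+1)\ \ (i<k),\qquad
(\alpha,i)\mapsto(\alpha,i+1)\ \ (k\leq i<m),\qquad
(\beta01\cdots1,m)\mapsto(\beta1,|\beta|+1).
\]
The $L$ cursors with $k\leq i<m$ are called \emph{slots}.

Figure~\ref{fig:enc} defines a set $\Gamma_0$ of assumptions. All the base types to the right of a turnstile are distinct and lie outside $G$. A list to the left of an arrow abbreviates iterated implication. Our goal is
\[
\tau_0\;=\;\Gamma_0\to\cbox{\,\vdash\ty{goal}}.
\]
It has size $O((k+1)(k+\ell+|K|^2))$ and satisfies the restrictions of Theorem~\ref{thm:lower}.

\begin{figure}[ht]
\small
\[
\begin{array}{rcl}
\Guard_{i,q}(\Psi)&=&\cbox{\Psi\vdash\ty{ok}_q},\ \cbox{\Psi\vdash\ty{def}_0},\ \dots,\ \cbox{\Psi\vdash\ty{def}_{\min(i,k)-1}}\\[2pt]
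\Jump_i(\Psi)&=&\bigl(\cbox{\Psi,\ty1_i\vdash\ty{wr}_{i+1,q}}\to\cbox{\Psi,\ty0_i,\ty1_{i+1},\dots,\ty1_{k-1}\vdash\ty{wr}_{m,q}}\bigr)_{q\in Q\cup\{*\}}\\[2pt]
\Tile_t(\Psi)&=&\bigl(\cbox{\Psi\vdash\ty{eq}^j_0}\to\cbox{\,\vdash\ty{has}^j_t}\bigr)_{j=1,2}\\[2pt]
\Exit(\Psi)&=&\bigl(\Tile_t(\Psi)\to\cbox{\,\vdash\ty{goal}}\bigr)_{t\in K}\to\cbox{\Psi,1^k\vdash\ty{wr}_{m,*}}
\end{array}
\]
\[
\begin{array}{lll}
(\mathrm{A0})&\cbox{\ty0_i\vdash\ty{def}_i},\quad\cbox{\ty1_i\vdash\ty{def}_i},\quad\cbox{\,\vdash\ty{ok}_q},\quad\cbox{\,\vdash\ty{eq}^j_m}&i<k,\ q\neq *\\[4pt]
(\mathrm{A1})&\PiB\psi.\ \Guard_{i,q}(\psi)\to\bigl(\Jump_i(\psi)\to\cbox{\psi,\ty0_i\vdash\ty{wr}_{i+1,q}}\bigr)\to\cbox{\psi\vdash\ty{wr}_{i,q}}&i<k\\[4pt]
(\mathrm{A2})&\PiB\psi.\ \Guard_{i,q}(\psi)\to\bigl(\cbox{\psi\vdash\ty{val}_{i,a}}\to\cbox{\psi\vdash\ty{wr}_{i+1,q'}}\bigr)\to\cbox{\psi\vdash\ty{wr}_{i,q}}&k\leq i<m,\ q\xrightarrow{a}q'\\[4pt]
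(\mathrm{A3})&\PiB\psi.\ \cbox{\psi,\ty0_i\vdash\ty{eq}^j_{i+1}}\to\cbox{\psi,\ty1_i\vdash\ty{eq}^j_{i+1}}\to\cbox{\psi\vdash\ty{eq}^j_i}&i<k\\[4pt]
(\mathrm{A4})&\PiB\psi.\ \cbox{\psi\vdash\ty{val}_{i,a_j}}\to\cbox{\psi\vdash\ty{val}_{i,(a_1,a_2)}}\to\cbox{\psi\vdash\ty{eq}^j_{i+1}}\to\cbox{\psi\vdash\ty{eq}^j_i}&k\leq i<m\\[4pt]
(\mathrm{A5})&\bigl(\PiB\psi.\ \cbox{\psi\vdash\ty{ok}_*}\to\Exit(\psi)\to\cbox{\psi\vdash\ty{wr}_{0,*}}\bigr)\to\cbox{\,\vdash\ty{goal}}\\[4pt]
(\mathrm{A6})&\cbox{\,\vdash\ty{wr}_{0,q_0}}\to\cbox{\,\vdash\ty{goal}}\\[4pt]
(\mathrm{A7})&\cbox{\,\vdash\ty{has}^1_{t_1}}\to\cbox{\,\vdash\ty{has}^2_{t_2}}\to\cbox{1^k\vdash\ty{wr}_{m,q}}&(q,t_1,t_2)\in\mathit{Bad}
\end{array}
\]
\caption{The assumptions $\Gamma_0$. All quantifiers range over $G$. Unless restricted, $q\in Q\cup\{*\}$, $j\in\{1,2\}$ and $a_1,a_2\in\Lambda$.}\label{fig:enc}
\end{figure}

A \emph{holder} $x$ is a context variable or the empty context. The goal $\cbox{x,\alpha\vdash\ty{wr}_{i,q}}$ means that we are writing on $x$, at cursor $(\alpha,i)$ and in state $q$. The assumption $\cbox{x,\alpha\vdash\ty{val}_{i,a}}$ records the letter $a$ in slot $(\alpha,i)$. The guards prevent $\psi$ from being instantiated by too small a context. The jumps are assumed at a short context and used at a longer one, which is how declarations are removed.

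\begin{lemma}[Constructing proofs]\label{lem:construct}
If there is no tiling, then $\tau_0$ is provable.
\end{lemma}

\begin{proof}
We reason backwards. A box follows by level from an assumed box with the same base type and a context included in its own. By focus and level, a goal that is the head of an instance of an assumption reduces to the premises of that instance.

Suppose the goal is $\cbox{x\vdash\ty{wr}_{0,q}}$, where either $x$ is empty and $q=q_0$, or $x$ is a variable with $\cbox{x\vdash\ty{ok}_*}$ assumed and $q=*$. We can move through the cursors in order and write any word of length $L$ over the corresponding alphabet. At $(\alpha,i)$ with $i<m$, use (A1) or (A2) with $\psi:=x,\alpha$. The guards follow by level. At $(\beta01\cdots1,m)$, use the jump that was assumed at the earlier cursor $(\beta,|\beta|)$. We end with the word recorded in the assumptions and the goal $\cbox{x,1^k\vdash\ty{wr}_{m,q'}}$, where $q'$ is the state reached.

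For each point $u$ in turn, use (A5) to introduce a variable $\phi_u$, write $u$ on it, and use $\Exit(\phi_u)$. The premise for $t$ assumes $\Tile_t(\phi_u)$ and returns to $\cbox{\,\vdash\ty{goal}}$. After all points have been treated, each branch has chosen a total map $f$. It has a conflict, witnessed by some $u_1,u_2$.

Use (A6), write the pair $u_1,u_2$ on the empty context, and use (A7). For $j=1,2$, the goal $\cbox{\,\vdash\ty{has}^j_{f(u_j)}}$ reduces to $\cbox{\phi_{u_j}\vdash\ty{eq}^j_0}$. By (A3), this reduces to $\cbox{\phi_{u_j},\alpha\vdash\ty{eq}^j_k}$ for all $\alpha$ of length $k$. These goals follow from (A4), the recorded letters and (A0).
\end{proof}

\subsection{From proofs to strategies}

A \emph{strategy} is a decision tree that asks for the tiles at distinct points, and stops only when the answers contain a conflict. If there is a tiling, then there is no strategy.

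A derivation need not follow the order used in Lemma~\ref{lem:construct}. It may focus on any assumption at any time, and keep the head for later use. The next lemma shows that this does not save any questions.

\begin{lemma}[Extracting strategies]\label{lem:extract}
Suppose a derivation of $\tau_0$ has $z$ focus inferences, at most $d$ of them on any branch. Then there is a strategy with at most $z$ leaves that asks at most $d$ questions in each run.
\end{lemma}

\begin{proof}
We walk up the derivation, keeping a record under which the current goal is false and no assumed box is false.

\medskip\noindent\emph{Positions.}
A \emph{position} consists of the following data:
\begin{itemize}
\item finitely many context variables, some of which have been given a tile;
\item for each holder $x$, a partial map $u_x$ from slots to $\Lambda$, which is always empty when $x$ is the empty context;
\item a partial map $r$ from slots to $\Lambda^2$, the register.
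\end{itemize}
The empty context never has a tile. A holder $x$ \emph{$j$-matches} at a slot if $r$ holds some $(a_1,a_2)$ there and $u_x$ holds $a_j$. A pair of a cursor $c$ and a state $q\in Q$ is \emph{live} if two conditions hold. Every filled slot of $r$ strictly precedes $c$. If all the slots before $c$ are filled in $r$, then reading them leads from $q_0$ to $q$.

A box $\cbox{\Phi\vdash p}$ is \emph{false} if $\Phi\subseteq\Psi$ for one of the following boxes $\cbox{\Psi\vdash p}$, where $x$ is any holder and $S\subseteq G$.
\begin{enumerate}
\item[(F1)] $\cbox{S\vdash\ty{ok}_*}$; and $\cbox{x,S\vdash\ty{def}_i}$ if $S$ contains neither $\ty0_i$ nor $\ty1_i$.
\item[(F2)] $\cbox{x,\alpha\vdash\ty{val}_{i,a}}$, if the slot $(\alpha,i)$ holds $a$ neither in $u_x$ nor in $r$.
\item[(F3)] $\cbox{x,\alpha\vdash\ty{eq}^j_i}$, if $x$ fails to $j$-match at some slot $(\alpha,i')$ with $i'\geq i$.
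\item[(F4)] $\cbox{\,\vdash\ty{has}^j_t}$, if no variable with tile $t$ $j$-matches at every slot.
\item[(F5)] $\cbox{\alpha\vdash\ty{wr}_{i,q}}$, if $q\in Q$ and the pair of $(\alpha,i)$ and $q$ is live.
\item[(F6)] Provided that $r$ is empty: $\cbox{\,\vdash\ty{goal}}$; and $\cbox{x,\alpha\vdash\ty{wr}_{i,*}}$ if $x$ has no tile and every filled slot of $u_x$ strictly precedes the cursor $(\alpha,i)$.
\end{enumerate}

We change a position in three ways. We may add a variable with an empty word and no tile. We may give a tile to a variable that has none. Finally, in $r$ or in the word of a variable without a tile, we may fill a slot that comes after all the filled ones.

None of these changes creates a new false box over the old variables. A closed box that is false because of a new variable is already false because of the empty holder. For the other two changes, the claim is immediate except for (F5). There, suppose we fill the slot $c$ of $r$ and $(c',q')$ is live afterwards. Then $c$ precedes $c'$. Since $c$ was empty before the change, $(c',q')$ was already live.

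\medskip\noindent\emph{The invariant.}
A sequent $\Delta;\Gamma\seq B$ \emph{fits} a position if they have the same variables, $B$ is false, no box in $\Gamma$ is false, and every other member of $\Gamma$ is one of the following:
\begin{itemize}
\item a member of $\Gamma_0$;
\item a member of $\Jump_i(x,\beta)$, for a holder $x$ and a string $\beta$ of length $i$;
\item $\Exit(\phi)$ for a variable $\phi$;
\item a member of $\Tile_t(\phi)$, where $t$ is the tile of $\phi$.
\end{itemize}
After the initial right rules we reach $\cdot;\Gamma_0\seq\cbox{\,\vdash\ty{goal}}$, which fits the empty position.

A sequent of the derivation that fits a position is not derived by level. Indeed, all its contexts contain only types from $G$, and no box in it has a type from $G$ to the right of the turnstile. So $\Gamma\lf\cbox{\Psi\vdash p}$, with $p\notin G$, requires a box $\cbox{\Phi\vdash p}\in\Gamma$ with $\Phi\subseteq\Psi$. That box would be false as well.

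The sequent is therefore derived by focus. We show that either the answers obtained so far contain a conflict, or some premise fits a position after its right rules have been applied. If the head is not false, we take the last premise of focus and keep the position. If the head is false, we distinguish cases on the assumption in focus. In these cases, ``premise'' refers to the types $\tau_1,\dots,\tau_r$ that it yields.

\medskip\noindent\emph{Cases (A1) and (A2).}
Let the instance be $\psi:=\Psi$. By (F5) or (F6), we have $\Psi\subseteq x,\alpha$ for a cursor $(\alpha,i)$ and a holder $x$ as in that clause, where $x$ is empty if $q\in Q$. If some guard is false, we take it. Otherwise (F1) shows that $\Psi=x,\alpha$, and that $x$ is a variable if $q=*$. We then take the remaining premise.

For (A1), it adds permitted jumps and has the goal $\cbox{x,\alpha0\vdash\ty{wr}_{i+1,q}}$. The cursor $(\alpha,i)$ is not a slot, so the same slots precede it and its successor. The new goal is therefore false.

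For (A2), fill the slot $(\alpha,i)$ with $a$, in $u_x$ if $q=*$ and in $r$ otherwise. This is a permitted change, by (F6) or (F5). Afterwards the new assumption $\cbox{x,\alpha\vdash\ty{val}_{i,a}}$ is not false. If $q=*$, the new goal is false by (F6). If $q\in Q$ and all slots before $(\alpha,i+1)$ are now filled, then $q$ was the state reached before $(\alpha,i)$, so $q'$ is the state reached now. Hence the new goal is false by (F5).

\medskip\noindent\emph{Case of a jump.}
Its head contains the string $\beta01\cdots1$ of length $k$, so the cursor that makes it false is $(\beta01\cdots1,m)$. This is not a slot. The same clause therefore applies to the successor $(\beta1,i+1)$, and the premise is false.

\medskip\noindent\emph{Cases (A3) and (A4).}
The instance satisfies $\Psi\subseteq x,\alpha$, where $x$ fails to $j$-match at a slot $(\alpha,i')$ with $i'\geq i$. For (A3) we have $i'\geq k>i$, and the premise that adds the $i$-th bit of $\alpha$ is false. For (A4), the third premise is false if $i'>i$. If $i'=i$, one of the first two is false by (F2).

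\medskip\noindent\emph{Case (A5).}
The register is empty. Add the fresh variable $\phi$ to the position. The new assumptions are permitted, and $\cbox{\phi\vdash\ty{wr}_{0,*}}$ is false by (F6).

\medskip\noindent\emph{Case $\Exit(\phi)$.}
The register is empty and $\phi$ has no tile. If $u_\phi$ is total, it is a point of the torus. Ask for its tile $t$, or reuse the earlier answer if we have asked before. If $u_\phi$ is not total, let $t$ be a fixed tile. Give $\phi$ the tile $t$ and take the premise for $t$, whose goal $\cbox{\,\vdash\ty{goal}}$ is false. The word $u_\phi$ never changes again. Thus, whenever a variable has a tile and a total word, its tile is the answer obtained for that word.

\medskip\noindent\emph{Case $\Tile_t(\phi)$.}
By (F4), $\phi$ fails to $j$-match at some slot. The premise is false by (F3).

\medskip\noindent\emph{Case (A6).}
The register is empty, so the premise is false by (F5).

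\medskip\noindent\emph{Case (A7).}
If one of the two premises is false, we take it. Otherwise, for $j=1,2$ some variable $\phi_j$ with tile $t_j$ $j$-matches at every slot. Then $r$ is total and spells the pair $u_{\phi_1},u_{\phi_2}$. The head is false, so $q$ is the state reached on $r$. Since $(q,t_1,t_2)\in\mathit{Bad}$, the answers contain a conflict, and we stop.

\medskip
The derivation is finite, so every run stops in the last case. Each question is asked at a different focus inference on one branch. Different answers lead into different premises, so different runs stop at different inferences.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemmas~\ref{lem:construct} and~\ref{lem:extract}, $\tau_0$ is provable exactly when there is no tiling. It is computable in polynomial time, and its schema has one element when $k=0$. This proves a).

For b) we use Tseitin's parity contradiction~\cite{tseitin}. A tile consists of one bit for each of its four sides and a fifth bit that is unconstrained. The relations $H$ and $V$ say that adjacent sides agree. The set $K_0$ contains the tiles whose side bits have odd sum. In a tiling, the sum of all side bits would be odd, although each edge contributes twice. Hence $\tau_0$ is provable.

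We answer the first $M-1$ questions of any strategy without a conflict. We maintain a labelling of the edges that agrees with the answers so far and has the required parity everywhere except at one point $v$. The row and column of $v$ contain no point that has been asked about. Initially all labels are $0$ and $v$ is the origin.

When asked about $u$, choose $v'$ whose row and column contain neither $u$ nor any earlier question. This is possible because there are at most $M-1$ such points. Flip the labels along a path that follows the row of $v$ to the column of $v'$, and then that column to $v'$. The path avoids all earlier questions, and the flip moves the wrong parity from $v$ to $v'$. Answer with the four labels around $u$ and either value of the fifth bit.

Every strategy therefore has a run with at least $M$ questions, and has at least $2^{M-1}$ leaves. Lemma~\ref{lem:extract} gives b).
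\end{proof}

\subsection{Dependent types}

With dependent types, a transition may use $\cbox{\Phi\vdash P}$ to prove $\cbox{\Psi\vdash P'}$ when $[\sigma]P=P'$ for a substitution $\sigma$ for the variables of $\Phi$. An implication between boxes can thus say that one term is an instance of another.

This is the relation used in \emph{semi-unification}. Given terms $s_1,t_1,s_2,t_2$ built from variables and one binary symbol, the problem asks for substitutions $\theta,\rho_1,\rho_2$ with $\rho_j(\theta s_j)=\theta t_j$ for $j=1,2$. It is undecidable~\cite{ktu,dudenhefner}.

\begin{proof}[Proof of Theorem~\ref{thm:dep}]
Read the binary symbol as $\ty{pair}$, and the variables $X_1,\dots,X_h$ as meta-variables with the identity substitution on $\psi$. Let $\tau$ be the type
\[
\begin{array}{l}
\PiB\psi{:}\ty{tm}.\ \PiB X_1{:}(\psi\vdash\ty{tm}).\cdots\PiB X_h{:}(\psi\vdash\ty{tm}).\\[2pt]
\qquad\bigl(\cbox{\psi\vdash\ty p\,s_1}\to\cbox{\psi\vdash\ty p\,t_1}\bigr)\to
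\bigl(\cbox{\psi\vdash\ty p\,s_2}\to\cbox{\psi\vdash\ty p\,t_2}\bigr)\to\cbox{\,\vdash\ty{goal}}.
\end{array}
\]
We show that $\tau\to\cbox{\,\vdash\ty{goal}}$ has a derivation of depth 2 if the instance is solvable, and no derivation otherwise.

Given a solution, focus on $\tau$. Instantiate $\psi$ by a context $\Psi$ that declares the variables of all the $\theta X_i$ as parameters, and $X_i$ by $\theta X_i$. The $j$-th implication is proved by one transition. Its substitution agrees with $\rho_j$ on the variables of $\theta s_j$ and is the identity elsewhere. It is well typed, since $\rho_j$ sends these variables to subterms of $\theta t_j$. The last premise of focus also needs one transition.

Conversely, any derivation must focus on $\tau$ after assuming it, because nothing proves $\ty{goal}$ at the LF level. The meta-context is empty at this point. So $\psi$ is instantiated by a list $\Psi$ of variables of type $\ty{tm}$, and each $X_i$ by a first-order term $\theta X_i$ over $\Psi$. In the derivation of the $j$-th implication, follow the last premises of any further focus inferences until level is used. These inferences add only the assumption $\cbox{\,\vdash\ty{goal}}$. The only way to prove $\ty p\,(\theta t_j)$ is then a transition on $\cbox{\Psi\vdash\ty p\,(\theta s_j)}$, and its substitution is the required $\rho_j$.
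\end{proof}

\subsection{Summary}

Table~\ref{tab:summary} collects the bounds. The first row is included for comparison. Without context quantifiers, a branch has at most $n+1$ stocks and $n$ targets, so the proof of Theorem~\ref{thm:upper}a) gives quadratic depth and hence polynomial space. Hardness is Statman's theorem~\cite{statman}.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|l|l}
Goals & Worst-case depth & Decision problem\\ \hline\hline
Simple types, no context quantifier & at most quadratic & PSPACE-complete\\ \hline
Simple types, one variable, bounded schemas & exponential & co-NEXPTIME-complete\\ \hline
Simple types, one variable & doubly exponential & co-2NEXPTIME-complete\\ \hline
One dependent family, one context quantifier & -- & undecidable at each depth $d\geq2$
\end{tabular}
\caption{The cost of search in the focusing calculus.}\label{tab:summary}
\end{table}

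\section{Related work}

\subsection{Contextual types and unification}

Contextual modal type theory is due to Nanevski, Pfenning and Pientka~\cite{cmtt}, and context variables with schemas to Pientka~\cite{popl08}. Murase, Nishiwaki and Igarashi~\cite{murase} study another form of context polymorphism. These works and~\cite{sp} establish structural properties of their calculi. We know of no published complexity bounds for proof search with context quantifiers.

Second-order unification is undecidable~\cite{goldfarb}, so one expects difficulties when meta-variables carry arbitrary substitutions. Theorem~\ref{thm:dep} shows that restricting the goal to Miller's patterns~\cite{miller} does not remove them. Its proof is a short reduction, and the undecidability of semi-unification is due to Kfoury, Tiuryn and Urzyczyn~\cite{ktu}. The connection between semi-unification and proofs with few steps goes back to Pudl\'ak~\cite{pudlak}.

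\subsection{Intuitionistic predicate logic}

A box over a context variable resembles a monadic predicate. The one-variable fragment of intuitionistic predicate logic is decidable~\cite{bull,fs}, while the two-variable fragment is not~\cite{kkz}, even with one monadic predicate~\cite{rs}. This suggests the decidability of our fragment, but does not give its complexity.

The closest complexity results concern the Mints hierarchy for implication and universal quantification. Schubert, Urzyczyn and Zdanowski~\cite{suz} prove that formulas with only negative quantifiers are EXPSPACE-complete, and co-NEXPTIME-complete when arities are bounded. They also show that using quantifiers of both polarities gives undecidability, even for monadic predicates. For positive quantifiers alone, a co-2NEXPTIME lower bound is proved in~\cite{suw}. These classes allow several variables in a formula. Our goals have both polarities but only one variable, and the second exponential comes from context extension.

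We borrow two ideas from~\cite{suz}: representing grid points by fresh variables, and certifying unprovability by maximal unprovable sequents. Storing data in hypothetical assumptions is older~\cite{bonner}, and moving the parity defect is the standard adversary argument for Tseitin's formulas. The ingredients specific to our setting are the memory addressed by context extensions, the comparison through a register of closed boxes, and the use of Lemma~\ref{lem:nd}b) to keep refutations small while fresh variables are created.

\section{Conclusion}

On simply-typed goals with one context variable, the search of Schwartzentruber and Pientka can be completed to a decision procedure. The depth bound must be doubly exponential in general, and exponential even for a schema with one element. Any other procedure for the same logic must still solve a co-2NEXPTIME-complete problem. With dependent types, no implementation that is sound for the calculus can always terminate and also find a proof whenever one of depth 2 exists.

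Our hard goals have premises that are themselves implications or quantified statements, as happens in definitions of logical relations. A natural next step is to find conditions on such premises that hold in existing \bel{} developments and guarantee a smaller depth bound.

\end{document}
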